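# How Mild Can Generalized Additivity Be? Minimax Limits on Variance Estimation in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukerjee, Dasgupta and Rubin showed that the sampling variance of a treatment contrast estimator can be estimated without bias under generalized additivity, which may impose just one linear restriction on the unit-level effects. This article asks how many restrictions, $r$, are needed for the estimate to be accurate. All variance estimators are allowed, and risk is worst-case relative mean squared error.

For the Horvitz–Thompson estimator with two treatments, under any assignment mechanism whose assignment covariance matrix has rank $D>r$, the risk is at least $2(D-r)/\{D(r+2)\}$.

Sharper results hold for balanced complete randomization of $N$ units to two treatments, with nonnegatively correlated potential outcomes of kurtosis at most $\kappa$, where $4\le\kappa\le N$. Under the best condition with at most $r$ restrictions, the minimax risk tends to zero if and only if $r/\log\kappa\to\infty$. It is asymptotic to $2/r$ when $(\log\kappa)^2\ll r\ll N$ and $\kappa(\log\kappa)^2\ll N$. Both limits are attained by a condition built from random halvings of the population. By contrast, when $\kappa$ and the whole-plot size exceed an absolute constant, between-whole-plot additivity needs $r/\kappa\to\infty$.

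## 1 Introduction

Neyman (1923) observed that the sampling variance of an estimated treatment effect involves products of potential outcomes that are never seen together. His variance estimator is conservative, and it is unbiased under strict additivity. With $N$ units, strict additivity places $N-1$ linear restrictions on the unit-level effects. Without such restrictions, one can in general estimate only bounds on the variance (Aronow, Green and Lee, 2014).

Mukerjee, Dasgupta and Rubin (2016), hereafter MDR, showed that far fewer restrictions can secure unbiasedness. They attached a generalized additivity (GA) condition to each matrix $Q$ in a certain class, the number of restrictions being the rank of $Q$. Their examples include between-whole-plot additivity and a condition of rank one.

Later work has concentrated on bias. Minimax bias was studied by Alqallaf, Huda and Mukerjee (2019) for strip-plot designs, by Mukerjee and Dasgupta (2022) for unbalanced split-plot designs, and by Bai et al. (2026) for finely stratified designs. Fogarty (2018) and Chattopadhyay and Imbens (2024) gave further conservative estimators. Klosin and Roth (2026) characterized the conservative quadratic estimators that are exact under the sharp null hypothesis. Harshaw, Middleton and Sävje (2026) optimized over quadratic variance bounds and pointed out that some bounds are harder to estimate than others.

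Several of these papers give sufficient conditions for a particular estimator to concentrate around its expectation. We know of no earlier result that says how accurate an arbitrary estimator can be under a GA condition, or which conditions of a given rank are the most informative.

This article addresses both questions. For balanced complete randomization with two treatments, over populations with nonnegatively correlated potential outcomes of kurtosis at most $\kappa$, the rank must outgrow $\log\kappa$, and for a suitable condition this is enough. Since kurtosis never exceeds $N$, slightly more than $\log N$ restrictions can replace Neyman's $N-1$ with no moment assumption at all. A number of order $\log N$ cannot.

Some of the ideas come from elsewhere. The value $2/r$ is familiar from degrees-of-freedom approximations for given quadratic estimators (Satterthwaite, 1946). Our construction is related to norm estimation from random signs (Alon, Matias and Szegedy, 1999; Krahmer and Ward, 2011), with the treatment assignment supplying the signs. In that literature, Ahmadian, Cohen and Stemmer (2025) bound from below the error of any norm estimator based on a fixed matrix. Our logarithmic lower bound adapts the entrywise-power argument of Alon (2009), in a manner suggested by Latała and Nayar (2020).

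Section 2 sets out the framework, and Section 3 gives a lower bound for general assignment mechanisms. Sections 4 and 5 give lower and upper bounds for complete randomization, and Section 6 combines them. Section 7 discusses what remains open. The longer proofs are in the Appendix.

## 2 Potential outcomes, generalized additivity and risk

Each of $N$ units receives one treatment from a finite set $Z$. A *population* is a collection of vectors $Y(z)=(Y_1(z),\ldots,Y_N(z))'$, $z\in Z$, of potential outcomes. Given coefficients $g(z)$ that sum to zero and are not all zero, the estimand is the mean of the unit-level contrasts $\tau_i=\sum_z g(z)Y_i(z)$.

A known assignment mechanism gives unit $i$ the random treatment $z_i$, with $\pi_i(z)=\Pr(z_i=z)>0$. The Horvitz–Thompson estimator and its sampling variance are
$$
\hat\tau=\frac1N\sum_{i=1}^N\xi_iY_i(z_i),\qquad \xi_i=\frac{g(z_i)}{\pi_i(z_i)},\qquad V=\operatorname{var}(\hat\tau).
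$$

Following MDR, let $\mathbb Q$ be the class of positive semidefinite matrices of order $N$ with zero row sums and diagonal elements $1/N^2$. The *GA condition* for $Q\in\mathbb Q$ is
$$
Q\{Y(z)-Y(z^*)\}=0,\qquad z,z^*\in Z. \tag{1}
$$
Subject to a condition on second-order assignment probabilities, MDR give a variance estimator with bias $\tau'Q\tau$, which vanishes under (1).

We call $r=\operatorname{rank}(Q)$ the rank of the condition. The examples in MDR are as follows.

- Strict additivity, with matrix $Q_{\rm strict}$, has rank $N-1$.
- Additivity within each of $H$ strata has rank $N-H\ge N/2$.
- Between-whole-plot additivity equates the average effects in $H\ge2$ groups of size $N_0=N/H$. It has rank $H-1$. The elements of $N^2Q_{\rm wp}$ are $1$ within groups and $-1/(H-1)$ between groups. The case $H=2$ is denoted $Q_{\rm half}$.

A *variance estimator* $\hat V$ is any measurable function of the assignment and the observed outcomes. Its *risk* at a population with $V>0$ is $E(\hat V/V-1)^2$. The estimator $\hat V=0$ has risk one.

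We write $G=N^2Q$. Then $G_{ij}=v_i'v_j$ for unit vectors $v_1,\ldots,v_N$ spanning $\mathbb R^r$. Let $\mathcal C$ be the column space of $Q$ and $\Pi$ the orthogonal projector on $\mathcal C$. The symbol $\circ$ denotes the elementwise product, $\|\cdot\|$ the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The letter $C$ denotes an absolute positive constant that may change from line to line.

## 3 A lower bound for a general assignment mechanism

Let $D$ be the rank of the covariance matrix of $\xi=(\xi_1,\ldots,\xi_N)'$. With two treatments, this is the rank of the covariance matrix of the treatment indicators.

**Theorem 1.** *Suppose either that there are two treatments, or that every $g(z)$ is nonzero and $\pi_i(z)$ does not depend on $i$. Let $Q\in\mathbb Q$ have rank $r<D$, and consider all populations that satisfy (1) and have $V>0$.*

*(a) Every variance estimator has supremum risk at least $\dfrac{2(D-r)}{D(r+2)}$.*

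*(b) Every estimator that is unbiased at all these populations has supremum risk at least $\dfrac{2(D-r)}{r(D+2)}$.*

**Remark 1.** The bound in (b) is close to $2(1/r-1/D)$. In survey terms, the variance has $D$ components, and a GA condition of rank $r$ reveals at most a sample of $r$ of them.

**Example 1: Completely randomized assignment.** With two treatments, $D=N-1$. Under the condition given by $Q_{\rm half}$, every unbiased estimator has supremum risk at least $2(N-2)/(N+1)$. For $N\ge6$ this exceeds the risk of $\hat V=0$.

**Example 2: Split-plot assignment.** Take a $2\times2$ split-plot experiment with $H$ whole-plots and equal replication at both stages. For the main effect of the sub-plot factor, $D=N-H$. Under between-whole-plot additivity, the bound in (a) tends to $2/(H+1)$ as $N_0\to\infty$. Adding sub-plots therefore cannot drive the risk to zero, even for a sub-plot contrast.

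## 4 Lower bounds under complete randomization

From now on $Z=\{0,1\}$, $g(1)=-g(0)=1$, and $N\ge16$ is even. A simple random sample of $N/2$ units receives treatment 1. Put
$$
w_i=2z_i-1,\qquad c=\{Y(1)+Y(0)\}/2,\qquad t=\{Y(1)-Y(0)\}/2 .
$$
The data are equivalent to $(w,X)$, where $X_i=w_iY_i(z_i)$. Condition (1) says $Qt=0$, and
$$
X=t+w\circ c,\qquad V=\frac{4S}{N(N-1)},\qquad S=\sum_i(c_i-\bar c)^2. \tag{2}
$$

Theorem 1 allows arbitrarily heterogeneous effects. We now use a smaller class of populations, which makes lower bounds more informative. The kurtosis of a vector $y$ is $N\sum(y_i-\bar y)^4/\{\sum(y_i-\bar y)^2\}^2$, taken as one if $y$ is constant. It is at most $N$.

**Definition 1.** For $4\le\kappa\le N$, let $\mathcal P(Q,\kappa)$ consist of the populations with $V>0$ that satisfy (1), and in which $Y(0)$ and $Y(1)$ have nonnegative covariance and kurtosis at most $\kappa$. The minimax risk is
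$$
R(Q,\kappa)=\inf_{\hat V}\ \sup_{\mathcal P(Q,\kappa)}E(\hat V/V-1)^2 .
$$

**Theorem 2.** *Let $Q\in\mathbb Q$ have rank $r$.*

*(a) There is an absolute constant $C_0$ such that, if $C_0\le\kappa\le N$ and $r\le N/C_0$, then*
$$
R(Q,\kappa)\ \ge\ \frac1{C_0}\min\left[1,\ \frac1r+\left\{\frac{\log\kappa}{r\log(e+r/\log\kappa)}\right\}^2\right].
$$

*(b) Let $N\to\infty$ with $4\le\kappa\le N$ and $r=o(N)$. If $r$ is bounded, then $\liminf R(Q,\kappa)>0$. If $r\to\infty$, then $\liminf\, rR(Q,\kappa)\ge2$.*

Part (a) rests on two lemmas. For $a\in\mathbb R^N$, write $\Sigma(a)=\sum_ja_jv_jv_j'$. The first lemma concerns a change in the variances of the $c_j$ along a vector $h$. When $\Sigma(h)$ is small, unit-level effects that obey (1) can conceal this change.

**Lemma 1.** *There is an absolute constant $\gamma>0$ with the following property. Let $p$ be a probability vector with positive elements. Let $|h_j|\le p_j$ for all $j$, with $\varepsilon=\sum_jh_j>0$, and put $K=\operatorname{diag}(h_j/p_j)$. Suppose that for some $\rho\ge1$,*

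1. *$\operatorname{tr}[\{\Sigma(p)^{-1}\Sigma(h)\}^2]\le1$;*
2. *$\dim(\mathcal C+K\mathcal C)\le r+\rho$;*
3. *$\sum_jp_j^2\le\gamma\min\{\varepsilon^2,\ \rho^{-3},\ \kappa/(N\rho^2)\}$.*

*Then $R(Q,\kappa)\ge\varepsilon^2/C$.*

Condition 1 holds whenever $\Sigma(h)$ has rank one, because $-\Sigma(p)\preceq\Sigma(h)\preceq\Sigma(p)$. Condition 2 always holds with $\rho=r$. The difficulty is to obtain rank one from an $h$ that is spread over many units, as condition 3 demands. The second lemma does this for every $Q$.

**Lemma 2.** *Let $d$ and $k$ be positive integers, $m=\binom{r+2d-1}{2d}$ and $B=(2m)^{1/(2d)}$. If $N\ge4km$, there are an index $i$ and a vector $a$ such that*
$$
\Sigma(a)=v_iv_i',\qquad \sum_j|a_j|\le B,\qquad \max_j|a_j|\le B/k .
$$

**Remark 2.** A count of degrees of freedom suggests a risk of order $1/r$. Theorem 2(a) shows that this fails for every $Q$ when $\kappa\to\infty$ and $1\ll r\ll(\log\kappa/\log\log\kappa)^2$. The failure does not depend on a few dominant units. For instance, it occurs with $\kappa=\sqrt N$, where each unit carries a vanishing share of the variation.

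## 5 Upper bounds under complete randomization

### 5.1 A nonnegative variance estimator

For $Q\in\mathbb Q$, define
$$
\tilde V_Q=\frac4{N(N-1)}\min_{a\in\mathbb R}\,(X-aw)'G(X-aw).
$$
This estimator is nonnegative, and it is unchanged when a constant is added to the outcomes under either treatment. It need not be exactly unbiased. For $Q_{\rm strict}$ it is Neyman's estimator multiplied by $N(N-2)/(N-1)^2$.

For a probability vector $p$, let
$$
F(p)=\Big(\sum_{i\ne j}G_{ij}^2p_ip_j\Big)^{1/2}.
$$

**Proposition 1.** *Let $\lambda=\|G\|/N$. At any population that satisfies (1) and has $V>0$, with $p_i=(c_i-\bar c)^2/S$,*
$$
\{E(\tilde V_Q/V-1)^2\}^{1/2}\le\sqrt2\,(1+C\sqrt\lambda)F(p)+C\lambda .
$$
*If the population belongs to $\mathcal P(Q,\kappa)$, then also $N\sum_ip_i^2\le4\kappa$.*

### 5.2 Additivity across random halves

Call a vector in $\{-1,1\}^N$ *balanced* if its elements sum to zero. Draw balanced vectors $s_1,\ldots,s_r$ independently and uniformly, and put
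$$
Q_{\rm rand}=\frac1{rN^2}\sum_{a=1}^rs_as_a' .
$$
This is an average of $r$ relabeled copies of $Q_{\rm half}$. It belongs to $\mathbb Q$ and has rank at most $r$. Its GA condition says that in each of the $r$ splits, the two halves have the same average effect. Once drawn, the splits are fixed, and the population may depend on them in any way. Write
$$
\beta=\frac{(\log\kappa)^2}r+\sqrt{\frac\kappa N}\,\log\kappa .
$$

**Lemma 3.** *Let $1\le r<N$. With probability at least $0.9$, the matrix $G=N^2Q_{\rm rand}$ satisfies $\|G\|\le CN/r$ and*
$$
F(p)\le r^{-1/2}(1+C\sqrt\beta)
$$
*for all $\kappa\in[4,N]$ and all probability vectors $p$ with $N\sum_ip_i^2\le4\kappa$.*

Since $\beta\ge1/r$, substituting Lemma 3 into Proposition 1 gives the next result.

**Theorem 3.** *Let $1\le r<N$. With probability at least $0.9$ over the splits, $Q=Q_{\rm rand}$ satisfies*
$$
\sup_{\mathcal P(Q,\kappa)}E(\tilde V_Q/V-1)^2\le\frac2r\,(1+C\sqrt\beta)^2
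$$
*for all $\kappa\in[4,N]$. On the same event, the bound with $\kappa=N$ holds at every population that satisfies (1) and has $V>0$.*

Neither the condition nor the estimator depends on $\kappa$.

**Remark 3.** In a paired experiment the construction also gives exact unbiasedness. Take an even number $n\ge16$ of pairs and a matrix $G$ of order $n$ as in Lemma 3. Let $Q=(2n)^{-2}G\otimes J_2$, where $J_2$ is the $2\times2$ matrix of ones. The estimator of MDR then reduces to $d'Gd/n^2$, where $d$ contains the observed within-pair differences. It is nonnegative, always conservative, and unbiased under (1).

Here $d_h$ equals the average effect in pair $h$ plus $\epsilon_h\delta_h$, with independent signs $\epsilon_h$ and constants $\delta_h$. Under (1), the risk is therefore exactly $2F(p)^2$, with $p_h\propto\delta_h^2$. By Lemma 3, it tends to zero uniformly if $r/\log n\to\infty$.

## 6 How mild can additivity be?

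Let $R^*(N,r,\kappa)$ be the infimum of $R(Q,\kappa)$ over all $Q\in\mathbb Q$ of rank at most $r$.

**Theorem 4.** *Under balanced complete randomization with two treatments, let $N\to\infty$ with $1\le r<N$ and $4\le\kappa\le N$.*

*(a) $R^*(N,r,\kappa)\to0$ if and only if $r/\log\kappa\to\infty$.*

*(b) If $(\log\kappa)^2=o(r)$, $r=o(N)$ and $\kappa(\log\kappa)^2=o(N)$, then $R^*(N,r,\kappa)\sim2/r$.*

*Proof.* Put $x=(\log\kappa)/r$. Theorem 3 gives $R^*\le C(x+x^2)$, which proves sufficiency in (a).

For necessity, take a subsequence on which $r/\log\kappa$ is bounded and $\kappa$ is either bounded or tends to infinity. In the first case $r$ is bounded, and Theorem 2(b) applies. In the second case $r=O(\log N)$, and Theorem 2(a) bounds $R(Q,\kappa)$ away from zero for all ranks up to $r$.

In (b) we have $\beta\to0$, so Theorem 3 gives $\limsup rR^*\le2$. Theorem 2(b), applied along subsequences to any matrices of rank at most $r$, gives $\liminf rR^*\ge2$. ∎

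The low-rank conditions considered by MDR are far from this threshold.

**Proposition 2.** *Under the same assignment mechanism, let $N=HN_0$ with $H\ge2$. If $N_0$ and $\kappa\le N$ exceed an absolute constant, then*
$$
C^{-1}\min(1,\kappa/H)\le R(Q_{\rm wp},\kappa)\le C\min(1,\kappa/H).
$$

**Remark 4.** In this setting, between-whole-plot additivity needs a rank that outgrows $\kappa$, whereas additivity across random halves needs one that outgrows $\log\kappa$. The minimax bias criterion $\|Q\|$ of MDR does not detect this exponential gap. Every $Q\in\mathbb Q$ has trace $1/N$, so $\|Q\|\ge1/(Nr)$. This bound is attained by $Q_{\rm wp}$, and within a constant factor by $Q_{\rm rand}$.

## 7 Discussion

A single restriction can make the sampling variance estimable without bias. Accurate estimation needs more, and Theorem 4 gives the exact order for balanced complete randomization with two treatments.

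The rate of the risk is not completely determined. Suppose that the conditions of Theorem 2(a) hold and $\kappa(\log\kappa)^2\le N$. The upper bound is then of order $\min\{1,\ 1/r+(\log\kappa)^2/r^2\}$. The lower bound matches it when $r=O(\log\kappa)$ or $(\log\kappa)^2=O(r)$. In between, the two differ by a factor of order at most $(\log\log\kappa)^2$, which comes from the logarithmic loss in Alon's argument. For larger $\kappa$ we obtain the threshold for consistency, but the gap between the rates can be wider. We also do not claim that Theorem 1 is attainable for every assignment mechanism.

Two points affect interpretation. First, rank counts restrictions and does not measure their plausibility. Drawing the splits at random does not make (1) true, and the condition remains a substantive assumption. Second, our lower bounds concern estimation of $V$. They do not rule out valid confidence intervals that allow for the variability of an inconsistent variance estimator.

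## Appendix

### Preliminaries

We use three standard results on independent uniform signs. The first two hold for each $x>0$, with probability at least $1-2e^{-x}$.

- An $r\times k$ sign matrix has spectral norm at most $C(\sqrt r+\sqrt k+\sqrt x)$ (Vershynin, 2018, Theorem 4.4.5).
- For a sign vector $\epsilon$ and a fixed matrix $A$, $|\epsilon'A\epsilon-\operatorname{tr}A|\le C(\|A\|_F\sqrt x+\|A\|x)$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).
- A polynomial $f$ of degree two in the signs satisfies $\|f\|_4\le3\|f\|_2$, where $\|\cdot\|_q$ is the $L^q$ norm. This is Bonami's lemma (O'Donnell, 2014, Chapter 9).

We also need a truncation inequality. Let $\zeta$ be a nonconstant random variable with finite kurtosis $k_\zeta$, and put $e_\zeta=\min_aE(a\zeta-1)^2=\operatorname{var}(\zeta)/E(\zeta^2)$. For all real $a$ and all $M>0$,
$$
E\min\{M,(a\zeta-1)^2\}\ge e_\zeta-2k_\zeta e_\zeta^2/M. \tag{3}
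$$
Indeed, $U=a\zeta-1$ satisfies $EU^4\le8k_\zeta(EU^2)^2$. Shrink $U$ by a constant factor until its second moment is $e_\zeta$, and use $\min(M,x)\ge x-x^2/(4M)$.

### Proof of Theorem 1

Since $E\xi=0$, the matrix $\Delta=E(\xi\xi')$ has rank $D$. For $c\in\mathbb R^N$ and $\tau\perp\mathcal C$, consider the population
$$
Y_i(z)=c_i+\pi_i(z)\tau_i/g(z).
$$
Under either hypothesis, $Y(z)-Y(z^*)$ is a scalar multiple of $\tau$, so (1) holds. The data are equivalent to the assignment $\mathbf z$ and the vector $X=\tau+\xi\circ c$, whose elements are $\xi_iY_i(z_i)$. Also $V=c'\Delta c/N^2$.

Draw three independent quantities: $\theta$ uniform on the unit sphere of the column space of $\Delta$, $\omega$ uniform on $[-n,n]$, and $\tau\sim N(0,\sigma^2(I-\Pi))$. Put $c=e^\omega(\Delta^+)^{1/2}\theta$, where $\Delta^+$ is the Moore–Penrose inverse. Then $V=e^{2\omega}/N^2$.

For each assignment, the linear map $A_{\mathbf z}\theta=\Pi\{\xi\circ(\Delta^+)^{1/2}\theta\}$ has rank at most $r$. Hence $A_{\mathbf z}=A_{\mathbf z}P_{\mathbf z}$, where $P_{\mathbf z}$ projects orthogonally on some $r$-dimensional subspace of the column space of $\Delta$. The variable $\zeta=\|P_{\mathbf z}\theta\|^2$ has the beta distribution with parameters $r/2$ and $(D-r)/2$. It is independent of $(\mathbf z,\eta)$, where $\eta=P_{\mathbf z}\theta/\sqrt\zeta$.

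Put $\omega^*=\omega+\frac12\log\zeta$ and $\tau^*=\tau+(I-\Pi)(\xi\circ c)$. Then
$$
X=\tau^*+e^{\omega^*}A_{\mathbf z}\eta,\qquad V=e^{2\omega^*}/(N^2\zeta).
$$
Thus $\hat V/V=a(\mathbf z,\eta,\omega^*,\tau^*)\,\zeta$ for some function $a$.

Given $(\mathbf z,\theta,\omega)$, the vector $\tau^*$ is a fixed translate of $\tau$ within $\mathcal C^\perp$. Given $(\mathbf z,\theta)$, the variable $\omega^*$ is a fixed translate of $\omega$. Let $\sigma\to\infty$ and then $n\to\infty$. By bounded convergence, the total variation distance between the laws of $(\mathbf z,\theta,\omega^*,\tau^*)$ and $(\mathbf z,\theta,\omega,\tau)$ tends to zero. Under the latter law, $a$ is independent of $\zeta$.

Apply (3) to the loss truncated at $M$, and then let $M\to\infty$. The supremum risk is at least
$$
e_\zeta=1-\frac{r(D+2)}{D(r+2)}=\frac{2(D-r)}{D(r+2)}.
$$

For (b), suppose that $\hat V$ is unbiased with risk at most $R$. Then $\hat V/(1+R)$ has risk at most $R/(1+R)$. Part (a) gives $R\ge e_\zeta/(1-e_\zeta)$, which is the stated bound. ∎

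### Proof of Lemma 1

*Two priors.* Let $\Theta=\operatorname{diag}(p)$, $\sigma^2=\sum p_j^2$ and $\delta=1/200$. Let $P$ be the orthogonal projector on $\Theta^{1/2}\mathcal C$, and put $\bar P=I-P$. With $\Phi=(v_1,\ldots,v_N)$, we have $P=\Theta^{1/2}\Phi'\Sigma(p)^{-1}\Phi\Theta^{1/2}$. Condition 1 therefore says $\|PKP\|_F\le1$.

Let $P_1$ be the orthogonal projector on the column space of $\bar PKP$. Since $K$ commutes with $\Theta$, condition 2 gives $\operatorname{rank}(P_1)\le\rho$. As $\|K\|\le1$, it follows that $\|\bar PKP\|_F^2\le\rho$.

Under prior $l\in\{0,1\}$, draw independently
$$
c\sim N\{0,\Theta(I+l\delta K)\},\qquad t\sim N(0,\Theta^{1/2}\Gamma_l\Theta^{1/2}),
$$
where $\Gamma_l=\delta\bar P(I-lK)\bar P+\rho P_1$. We have $0\preceq\Gamma_l\preceq2\delta I+\rho P_1$. Also $Qt=0$, because $\Phi\Theta^{1/2}\bar P=0$.

*The data have nearly the same law.* The $c_j$ are independent and symmetric. By (2), $\Theta^{-1/2}X$ is therefore centered normal and independent of $w$. Its covariance matrices under the two priors are
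$$
\Psi_0=I+\delta\bar P+\rho P_1,\qquad \Psi_1=\Psi_0+\delta(PKP+\bar PKP+PK\bar P).
$$
The matrix $\Psi_0$ acts as $1$ on the range of $P$ and as $1+\delta+\rho$ on the range of $P_1$. Thus the eigenvalues $\mu_j$ of $\Psi_0^{-1/2}(\Psi_1-\Psi_0)\Psi_0^{-1/2}$ satisfy
$$
\sum_j\mu_j^2\le\delta^2\Big(1+\frac{2\rho}{1+\delta+\rho}\Big)\le3\delta^2 .
$$
The Kullback–Leibler divergence is $\frac12\sum\{\mu_j-\log(1+\mu_j)\}\le3\delta^2/2$. By Pinsker's inequality, the total variation distance between the two laws is at most $\delta$.

*The population usually lies in the class.* Under prior $l$, $S$ has mean $(1-1/N)(1+l\delta\varepsilon)$ and variance at most $3\sigma^2$. Each $Y_j(z)=c_j\pm t_j$ is centered normal with variance at most $3\rho p_j$. Using $\sigma^2\ge1/N$, $\operatorname{tr}(\Theta P_1)\le\sigma\sqrt\rho$ and condition 3, we get
$$
E(S-1-l\delta\varepsilon)^2\le7\gamma\varepsilon^2,\qquad E\|t\|^2\le2\delta+\sqrt\gamma,\qquad E\sum_jY_j(z)^4\le\frac{27\gamma\kappa}N .
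$$
For small enough $\gamma$, Markov's inequality shows that, with probability at least $0.85$,
$$
|S-1-l\delta\varepsilon|\le\frac{\delta\varepsilon}4,\qquad \|t\|\le\frac12,\qquad \max_z\sum_jY_j(z)^4\le\frac\kappa{1296N}. \tag{4}
$$

On this event the covariance of $Y(0)$ and $Y(1)$, which is proportional to $S-\sum(t_j-\bar t)^2$, is positive. Each centered $Y(z)$ has norm at least $\sqrt S-1/2\ge1/3$. Centering multiplies a sum of fourth powers by at most 16, so both kurtoses are at most $\kappa$. The population thus lies in $\mathcal P(Q,\kappa)$.

*Testing.* Given $\hat V$, put $\hat S=N(N-1)\hat V/4$ and decide $l=1$ when $\hat S>1+\delta\varepsilon/2$. Under one of the priors, this rule errs with probability at least $0.45$. With probability at least $0.3$, it errs and (4) holds. In that case $|\hat S-S|\ge\delta\varepsilon/4$ and $S\le2$. Since (4) depends only on the population, the supremum risk is at least $0.3(\delta\varepsilon/8)^2$. ∎

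### Proof of Lemma 2

The matrices $\Sigma(a)$ with $\sum|a_j|\le B$ and $\max|a_j|\le B/k$ form a compact convex set containing zero. Suppose that it contains none of the $v_iv_i'$. By separation, for each $i$ there is a symmetric matrix $A_i$ with
$$
1=v_i'A_iv_i>\max_a\sum_ja_j\,v_j'A_iv_j .
$$
The maximum equals $B/k$ times the sum of the $k$ largest values of $|v_j'A_iv_j|$. Hence fewer than $k$ indices $j$ satisfy $|v_j'A_iv_j|\ge1/B$.

Join each $i$ to all such $j\ne i$. The resulting graph has average degree at most $2k-2$. By Turán's theorem, it has an independent set of size at least $N/(2k-1)\ge2m$. Choose $2m$ of its vertices, and on them form the matrix $W$ with elements $(v_j'A_iv_j)^d$.

Each row of $W$ lists the values of a homogeneous polynomial of degree $2d$ in $r$ variables. These polynomials form a space of dimension $m$, so $\operatorname{rank}(W)\le m$. Also $\operatorname{tr}W=2m$, and
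$$
\|W\|_F^2\le2m+2m(2m-1)B^{-2d}=4m-1 .
$$
This contradicts the inequality $(\operatorname{tr}W)^2\le\operatorname{rank}(W)\|W\|_F^2$, which holds for every square matrix. ∎

### Proof of Theorem 2(a)

First apply Lemma 1 with $p_j=1/N$, $h=p/\sqrt r$ and $\rho=1$. Its conditions hold when $r\le\gamma N$ and $\kappa\ge1/\gamma$. Hence $R(Q,\kappa)\ge1/(Cr)$.

Put $L=\log\kappa$, $\nu=\log(e+r/L)$ and $\Lambda=L/\nu$. It remains to prove $R(Q,\kappa)\ge C^{-1}\min(1,\Lambda^2/r^2)$. If $\Lambda<50$ or $r>L^2$, this follows from the first bound.

Otherwise, take $d=\lfloor\Lambda/50\rfloor\ge1$ in Lemma 2. We have $m\le\{e+er/(2d)\}^{2d}$, and $x\log(e+er/x)$ increases in $x$. Therefore
$$
\log m\le\frac\Lambda{25}\log\{25e\nu(1+r/L)\}\le\frac L{25}(3+\log25)\le\frac L3 .
$$
Thus $m\le\kappa^{1/3}$. For large $C_0$, the integer $k=\lfloor N/(4m)\rfloor$ is at least $N/(8m)$. Take $a$ from Lemma 2, and set
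$$
h=\frac a{2B},\qquad p_j=|h_j|+\frac{1-\sum_i|h_i|}N,\qquad \rho=r .
$$
Then $\Sigma(h)$ has rank one, and taking its trace gives $\varepsilon=1/(2B)$. Conditions 1 and 2 of Lemma 1 hold. Moreover,
$$
\sum_jp_j^2\le\max_jp_j\le\frac{5\kappa^{1/3}}N\le5\kappa^{-2/3},\qquad \varepsilon^2\ge\frac1{8\kappa^{1/3}},\qquad \rho\le L^2 .
$$
Condition 3 follows when $C_0$ is large. Hence $R(Q,\kappa)\ge1/(CB^2)$. Finally, $B\le\sqrt2\,e\{1+r/(2d)\}\le C\max(1,r/\Lambda)$. ∎

### Proof of Theorem 2(b)

For $\theta\in[4,5]$, draw independently $c\sim N(0,\theta I)$ and $t\sim N\{0,(5-\theta)(I-\Pi)\}$. Then (1) holds, and $X\sim N\{0,\theta\Pi+5(I-\Pi)\}$ independently of $w$.

Each $Y(z)$ is centered normal with covariance matrix between $4I$ and $5I$. By the Gaussian Poincaré inequality, its first four empirical moments have variances $O(1/N)$. Its kurtosis is therefore at most $15/4+o_p(1)$. Also $\|t\|^2/N\le1+o_p(1)$ and $S/N=\theta+O_p(N^{-1/2})$. These statements are uniform in $\theta$, so the population lies in $\mathcal P(Q,4)$ with probability tending to one.

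If $r$ is bounded, the total variation distance between the laws of the data at $\theta=4$ and $\theta=5$ stays bounded away from one. The testing argument in the proof of Lemma 1 gives $\liminf R(Q,\kappa)>0$.

Now let $r\to\infty$. Suppose that $\hat V$ has supremum risk $R$, and put $\hat\theta=(N-1)\hat V/4$. Since $r=o(N)$, we have $\sqrt r\{S/(N\theta)-1\}\to0$ in probability. Hence, for fixed $M$,
$$
rR\ge E\min\{M,\ r(\hat\theta/\theta-1)^2\}-o(1).
$$

Let $\log\theta$ be uniform on $[\log4,\log5]$. Put $\theta^*=\|\Pi X\|^2/r=\theta\zeta$, where $\zeta\sim\chi_r^2/r$ is independent of $\theta$. The rest of the data is independent of $(\theta,\zeta)$. Because $\log\zeta\to0$ in probability, the laws of $(\theta^*,\zeta)$ and $(\theta,\zeta)$ merge in total variation. In the product $\hat\theta/\theta=(\hat\theta/\theta^*)\zeta$, we may therefore treat the factors as independent at a cost of $o(1)$.

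Here $e_\zeta=2/(r+2)$ and $k_\zeta\le15$. Inequality (3), with $M/r$ in place of $M$, gives
$$
rR\ge\frac{2r}{r+2}-\frac{120}M-o(1),
$$
uniformly in $\hat V$. Let $N\to\infty$ and then $M\to\infty$. ∎

### A coupling of balanced and independent signs

Draw independent signs $\epsilon_1,\ldots,\epsilon_N$. Obtain $w$ by reversing a uniformly chosen set of $|\sum\epsilon_i|/2$ of the majority signs. Then $w$ is uniform on the balanced vectors, and $\Pr(w_i\ne\epsilon_i)\le1/(2\sqrt N)$.

The construction is invariant under permutations and under a global change of sign. For $i\ne j$, it follows that $E(\epsilon_i\epsilon_j\mid w)$ is a fixed affine function of $w_iw_j$. Since $E(\epsilon_i\epsilon_j)=0$ and $E(w_iw_j)=-1/(N-1)$,
$$
E(\epsilon_i\epsilon_j\mid w)=\alpha\Big(w_iw_j+\frac1{N-1}\Big) \tag{5}
$$
for a constant $\alpha$. Multiplying by $w_iw_j$ and taking expectations gives
$$
\alpha\{1-(N-1)^{-2}\}=E(\epsilon_iw_i\epsilon_jw_j)\ge1-2/\sqrt N .
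$$
Thus $0<\alpha^{-1}\le1+4/\sqrt N$ for $N\ge16$.

Let $A$ be symmetric with zero diagonal, and put $f=w'Aw-E(w'Aw)$. By (5), $f=\alpha^{-1}E(\epsilon'A\epsilon\mid w)$. Jensen's inequality and Bonami's lemma yield
$$
\|f\|_2\le\sqrt2\,(1+4/\sqrt N)\|A\|_F,\qquad \|f\|_4\le C\|A\|_F. \tag{6}
$$

### Proof of Proposition 1

Rescale so that $S=1$, and put $u_i=c_i-\bar c$. Since $Gt=0$, equation (2) gives $\tilde V_Q/V=A-U^2/W$, where
$$
A=(w\circ u)'G(w\circ u),\qquad U=\frac{w'G(w\circ u)}{\sqrt N},\qquad W=\frac{w'Gw}N .
$$
We read $U^2/W$ as zero when $W=0$. In all cases $0\le U^2/W\le A$.

Each of $A-1$, $U$ and $W-1$ is a quadratic form in $w$ with zero diagonal. For $U$, this uses $\sum u_i=0$. We have $1/N\le\lambda\le1$ and $(G^2)_{ii}\le N\lambda$, and $G$ has zero row sums. These facts give the following table.

| Form | Off-diagonal element | Mean | Frobenius norm |
|---|---|---|---|
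| $A-1$ | $G_{ij}u_iu_j$ | in $[-2\lambda,2\lambda]$ | $F(p)$ |
| $U$ | $G_{ij}(u_i+u_j)/(2\sqrt N)$ | $0$ | at most $\sqrt\lambda$ |
| $W-1$ | $G_{ij}/N$ | $1/(N-1)$ | at most $\sqrt\lambda$ |

By (6), $\|A-1\|_2\le\sqrt2(1+4\sqrt\lambda)F(p)+2\lambda$, and $q=\Pr(W<1/2)\le C\lambda^2$. Splitting according to whether $W<1/2$ and using Hölder's inequality,
$$
\|U^2/W\|_2\le2\|U\|_4^2+q^{1/2}+\|A-1\|_4\,q^{1/4}\le C\lambda+C\sqrt\lambda\,F(p).
$$
The triangle inequality proves the first assertion.

For the second, let $y_0,y_1$ be the centered potential outcome vectors, so that $u=(y_0+y_1)/2$. Nonnegative covariance gives $\|y_0\|^2+\|y_1\|^2\le4$. By Minkowski's inequality,
$$
\Big(\sum_iu_i^4\Big)^{1/4}\le\Big(\frac\kappa N\Big)^{1/4}\frac{\|y_0\|+\|y_1\|}2\le\sqrt2\Big(\frac\kappa N\Big)^{1/4}.
$$
Hence $N\sum_ip_i^2\le4\kappa$. ∎

### Proof of Lemma 3

*Independent signs.* First let $\tilde G$ be the Gram matrix of independent uniform vectors $\tilde v_1,\ldots,\tilde v_N$ in $\{\pm r^{-1/2}\}^r$. Put $\psi(k)=k\log(eN/k)$. On $[1,N]$ this function is increasing and at least $k$. At most $e^{\psi(k)}$ sets of units have size at most $k$. Define
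$$
\omega(k,l)=\psi(k)+\psi(l)+\frac{\psi(k)\psi(l)}r,\qquad \phi(k,l)=\frac{\sqrt{kl\,\omega(k,l)}+\omega(k,l)}r .
$$

For a nonempty set $T$, let $A_T=\sum_{i\in T}\tilde v_i\tilde v_i'$. Fix $y\ge1$. Apply the spectral norm bound with $x=4y\psi(|T|)$ and take a union bound. With probability at least $1-Ce^{-y}$,
$$
\|A_T\|\le Cy\{1+\psi(|T|)/r\}\quad\text{for all }T. \tag{7}
$$

Let $T,T^*$ be disjoint sets of sizes $k\le l$. Given the vectors indexed by $T$,
$$
\sum_{i\in T,\,j\in T^*}\Big(\tilde G_{ij}^2-\frac1r\Big)=\sum_{j\in T^*}\Big(\tilde v_j'A_T\tilde v_j-\frac kr\Big)
$$
is a centered quadratic form in independent signs. Its matrix has spectral norm $\|A_T\|/r$ and squared Frobenius norm at most $kl\|A_T\|/r^2$.

Apply the Hanson–Wright inequality with $x=4y\psi(l)$. For each $l$ there are at most $e^{2\psi(l)}$ pairs of sets. Together with (7), this bounds all these sums in absolute value by $Cy^2\phi(k,l)$, with probability at least $1-Ce^{-y}$.

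For sets that may overlap, choose a uniformly random subset $U$ of the units. The sum over $i\in T$, $j\in T^*$, $i\ne j$ equals four times the average, over $U$, of the sum over $(T\cap U)\times(T^*\setminus U)$. Since $\phi$ increases in both arguments, there is a random variable $M\ge0$ with $EM\le C$ such that
$$
\sum_{i\in T,\ j\in T^*,\ i\ne j}\Big(\tilde G_{ij}^2-\frac1r\Big)\le M\phi(|T|,|T^*|)\quad\text{for all nonempty }T,T^*. \tag{8}
$$

*General weights.* Order the elements of $p$ as $p_{(1)}\ge\cdots\ge p_{(N)}$, and set $p_{(N+1)}=0$. Then $p$ is a mixture, with weights $\mu_k=k(p_{(k)}-p_{(k+1)})$, of the uniform distributions on its $k$ largest coordinates. Let $\tilde F$ be defined from $\tilde G$ as $F$ is from $G$. By (8) and concavity of the square root,
$$
\tilde F(p)^2\le\frac{1+M(\sqrt b+b)}r,\qquad b=\sum_{k,l}\mu_k\mu_l\frac{\omega(k,l)}{kl}=2\ell p_{(1)}+\frac{\ell^2}r,
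$$
where $\ell=\sum_k\mu_k\log(eN/k)$.

Suppose that $N\sum p_i^2\le4\kappa$. Then $p_{(1)}\le2\sqrt{\kappa/N}$. The Jensen and Cauchy–Schwarz inequalities give
$$
\ell\le\sum_ip_{(i)}\log\frac{eN}i\le1+4\log\sum_ip_{(i)}\Big(\frac Ni\Big)^{1/4}\le1+2\log(8\kappa).
$$
Thus $b\le C\beta$, and
$$
\tilde F(p)\le r^{-1/2}\{1+C(M+1)\sqrt\beta\}.
$$
Taking $T$ to be all units in (7) also gives $E\|\tilde G-I\|\le CN/r$.

*Balanced signs.* Couple each $s_a$ with a vector of independent signs as in (5), independently over $a$. Write $s=(s_1,\ldots,s_r)$, and let $J$ be the matrix of ones. Then
$$
E(\tilde G-I\mid s)=\alpha\{G-I+(J-I)/(N-1)\}.
$$
Both $F(p)$ and $\|G-I\|$ are seminorms of $G-I$. Jensen's inequality gives
$$
F(p)\le\alpha^{-1}E\{\tilde F(p)\mid s\}+\frac1{N-1},\qquad \|G\|\le2+\alpha^{-1}E(\|\tilde G-I\|\mid s).
$$
By Markov's inequality, $E(M\mid s)\le C$ and $E(\|\tilde G-I\|\mid s)\le CN/r$ hold together with probability at least $0.9$. This event does not involve $p$ or $\kappa$. The lemma follows because $\alpha^{-1}\le1+4/\sqrt N$ and $1/(N-1)\le1/r\le\beta$. ∎

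### Proof of Proposition 2

For $Q_{\rm wp}$ we have $\lambda=1/(H-1)$. The Cauchy–Schwarz inequality within groups gives
$$
F(p)^2\le N_0\sum_ip_i^2+(H-1)^{-2}.
$$
Proposition 1 now bounds the risk by $C\kappa/H$. The estimator $\hat V=0$ supplies the bound one.

For the lower bound, suppose that $N_0\ge8/\gamma$ and $\kappa\ge4/\gamma$. Put $\varepsilon^2=\min\{1/4,\gamma\kappa/(4H)\}$, which is at least $1/(2H)$. Let $h_j=\varepsilon/N_0$ in the first group and $h_j=0$ elsewhere, and put $p_j=h_j+(1-\varepsilon)/N$.

The $v_j$ coincide within a group, so $\Sigma(h)$ has rank one. All vectors in $\mathcal C+K\mathcal C$ are constant on groups, so condition 2 of Lemma 1 holds with $\rho=1$. Finally,
$$
\sum_jp_j^2\le\frac{2\varepsilon^2}{N_0}+\frac2N\le\gamma\min(\varepsilon^2,\kappa/N).
$$
Lemma 1 gives $R(Q_{\rm wp},\kappa)\ge\varepsilon^2/C$. ∎

## References

Ahmadian, S., Cohen, E. and Stemmer, U. (2025), "The cost of compression: Tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation," arXiv:2507.16345.

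Alon, N. (2009), "Perturbed identity matrices have high rank: Proof and applications," *Combinatorics, Probability and Computing*, 18, 3–15.

Alon, N., Matias, Y. and Szegedy, M. (1999), "The space complexity of approximating the frequency moments," *Journal of Computer and System Sciences*, 58, 137–147.

Alqallaf, F. A., Huda, S. and Mukerjee, R. (2019), "Causal inference from strip-plot designs in a potential outcomes framework," *Statistics & Probability Letters*; arXiv:1805.06663.

Aronow, P. M., Green, D. P. and Lee, D. K. K. (2014), "Sharp bounds on the variance in randomized experiments," *Annals of Statistics*, 42, 850–871.

Bai, Y., Huang, X., Romano, J. P., Shaikh, A. M. and Tabord-Meehan, M. (2026), "Graph-Laplacian variance estimators for finely stratified experiments," arXiv:2608.10177.

Chattopadhyay, A. and Imbens, G. W. (2024), "Neymanian inference in randomized experiments," arXiv:2409.12498.

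Fogarty, C. B. (2018), "On mitigating the analytical limitations of finely stratified experiments," *Journal of the Royal Statistical Society, Series B*, 80, 1035–1056.

Harshaw, C., Middleton, J. and Sävje, F. (2026), "Optimized variance estimation under interference and complex experimental designs," arXiv:2112.01709.

Klosin, S. and Roth, J. (2026), "Simple standard errors for complicated (quasi-)experimental designs," arXiv:2610.12674.

Krahmer, F. and Ward, R. (2011), "New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property," *SIAM Journal on Mathematical Analysis*, 43, 1269–1281.

Latała, R. and Nayar, P. (2020), "Hadamard products and bounds on moments of random vectors," *Advances in Mathematics*, 375.

Mukerjee, R. and Dasgupta, T. (2022), "Causal inference from possibly unbalanced split-plot designs: A randomization-based perspective," *Statistica Sinica*; arXiv:1906.08420.

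Mukerjee, R., Dasgupta, T. and Rubin, D. B. (2016), "Causal inference in rebuilding and extending the recondite bridge between finite population sampling and experimental design," arXiv:1606.05279.

Neyman, J. (1923), "On the application of probability theory to agricultural experiments," translated in *Statistical Science* (1990), 5, 465–472.

O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge University Press.

Rudelson, M. and Vershynin, R. (2013), "Hanson–Wright inequality and sub-Gaussian concentration," *Electronic Communications in Probability*, 18, no. 82.

Satterthwaite, F. E. (1946), "An approximate distribution of estimates of variance components," *Biometrics Bulletin*, 2, 110–114.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.
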